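# Convergence and Sharp Complexity of Piecewise Affine Hybrid PRP–FR Conjugate Gradient Methods with Wolfe Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conjugate gradient methods for nonconvex minimization with parameter $\beta=\varphi(\beta^{PRP}/\beta^{FR})\beta^{FR}$, where $\varphi$ is continuous and piecewise affine, $\varphi(1)=1$, and $0\le\varphi(0)\le1$. The steps satisfy the strong Wolfe and sufficient descent conditions, the gradient is $L$-Lipschitz, and the initial level set lies within distance $R$ of the starting point. Put $\omega=LR/\varepsilon$. We prove that the worst-case number of iterations needed to bring the gradient norm below $\varepsilon$, over all dimensions, is $\Theta(\omega^3)$, $\Theta(\omega^4)$, $\exp(\Theta(\omega^2))$, or infinite. An explicit test on $\varphi$ decides which case occurs. The four cases contain, respectively, the PRP+ method, the Gilbert–Nocedal hybrid, the FR method, and every fixed convex combination of PRP and FR other than FR itself.

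## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a Lipschitz continuous gradient $g$ and need not be convex. A conjugate gradient method seeks a solution of $g(x)=0$ through

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$

where $g_k=g(x_k)$. The Fletcher–Reeves (FR) parameter [1] and the Polak–Ribière–Polyak (PRP) parameter [2] are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{3}$$

The FR method converges globally [3, 4], but Powell [5] showed that it can take long sequences of tiny steps. The PRP method recovers from tiny steps, but it can cycle without approaching a stationary point [6]. Hybrid methods [7–10] are intended to keep the advantages of both.

Zhou, Wu, and Li [11] used a convex combination of safeguarded PRP and FR parameters, with a projection step, for monotone equations. They asked whether convergence survives under other line searches. Their analysis rests on safeguards that force $\|d_k\|\le C\|g_k\|$. This leaves open what a combination of PRP and FR inherits from the two methods themselves.

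The closest earlier work is that of Gilbert and Nocedal [9]. They proved convergence when $|\beta_k|\le\beta_k^{FR}$, and also when $\beta_k$ is nonnegative and becomes small after a short step. The second result covers PRP+, that is, $\beta_k=\max\{0,\beta_k^{PRP}\}$. Examples in [9, 12] show that particular relaxations of these hypotheses fail.

Less is known about complexity. Steepest descent needs $O(\varepsilon^{-2})$ iterations, and this exponent is sharp [13]. Bounds are available for conjugate gradient methods with added restarts [14], for modified methods on convex functions [15], and for PRP and FR on strongly convex functions [16]. To our knowledge, the nonconvex worst-case orders of FR, PRP+, and the classical hybrids have not been determined.

We determine them for every rule in Definition 1 below. We assume a bounded level set and the strong Wolfe and sufficient descent conditions, and we take the worst case over all dimensions. The main contributions are as follows:

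(i) A necessary and sufficient condition for global convergence is obtained.

(ii) PRP+ and the Hu–Storey hybrid have complexity $\Theta(\varepsilon^{-3})$, and no rule in the class has a better order.

(iii) The Gilbert–Nocedal hybrid has complexity $\Theta(\varepsilon^{-4})$.

(iv) FR has complexity $\exp(\Theta(\varepsilon^{-2}))$.

(v) A fixed convex combination of PRP and FR can fail to converge, however small the positive weight on PRP is.

Section 2 defines the methods, Section 3 proves the upper bounds, and Section 4 constructs matching examples. Section 5 concludes.

## 2. Algorithm

Put

$$r_k=\frac{\beta_k^{PRP}}{\beta_k^{FR}}=\frac{g_k^T(g_k-g_{k-1})}{\|g_k\|^2},\qquad \beta_k=\varphi(r_k)\beta_k^{FR}. \tag{4}$$

**Definition 1.** A *hybrid rule* is a continuous function $\varphi:\mathbb R\to\mathbb R$ with finitely many affine pieces such that $\varphi(1)=1$ and $0\le\varphi(0)\le1$.

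The condition $\varphi(1)=1$ says that the rule returns the common value of PRP and FR when they agree. With exact line searches on a strictly convex quadratic, the method is therefore the linear conjugate gradient method.

**Algorithm 1.** Hybrid PRP–FR method.

Step 0: Choose a hybrid rule $\varphi$, a point $x_0$, and constants $0<\delta\le1/2$, $0\le\sigma<1$, and $0<c_0\le1$. Set $k=0$.

Step 1: Stop if $g_k=0$. Otherwise, compute $d_k$ from (2) and (4).

Step 2: Choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{5}$$

Step 3: Increase $k$ by one and return to Step 1.

A run is *admissible* if each of its steps also satisfies the sufficient descent condition used in [9],

$$g_k^Td_k\le-c_0\|g_k\|^2. \tag{6}$$

A bounded piecewise affine function attains its infimum. Hence every hybrid rule has exactly one of the following types:

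- **Type I:** $\varphi(0)<1$, and either $\varphi\ge0$ or $-1<\inf\varphi\le\sup\varphi\le1$.
- **Type II:** $\varphi(0)<1$, $\min\varphi=-1$, and $\sup\varphi\le1$.
- **Type III:** $\varphi(0)=1$ and $|\varphi|\le1$.
- **Type IV:** $\sup|\varphi|>1$, and either $\inf\varphi<0$ or $\varphi(0)=1$.

Table 1: Examples of hybrid rules, where $0\le\gamma<1$.

| Method | $\varphi(r)$ | Type |
|---|---|---|
| PRP+ [9] | $\max\{0,r\}$ | I |
| Hu–Storey [8] | $\max\{0,\min\{r,1\}\}$ | I |
| Truncated convex combination | $\max\{0,\gamma+(1-\gamma)r\}$ | I |
| Gilbert–Nocedal [9] | $\max\{-1,\min\{r,1\}\}$ | II |
| FR | $1$ | III |
| Convex combination | $\gamma+(1-\gamma)r$ | IV |
| Larger of PRP and FR | $\max\{r,1\}$ | IV |

*Remark 1.* For $\varepsilon>0$, define

$$q_k=\frac{\varepsilon g_k}{\|g_k\|^2},\quad p_k=\frac{\varepsilon d_k}{\|g_k\|^2},\quad P_k=\|p_k\|,\quad u_k=\frac{p_k}{P_k},\quad s_k=\|x_{k+1}-x_k\|. \tag{7}$$

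The recursion for the directions becomes

$$p_0=-q_0,\qquad p_k=-q_k+\varphi(r_k)p_{k-1},\qquad r_k=1-\frac{q_k^Tq_{k-1}}{\|q_{k-1}\|^2}. \tag{8}$$

## 3. Convergence Analysis

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2.** Every $x$ with $f(x)\le f(x_0)$ satisfies $\|x-x_0\|\le R$.

Let $N_\varphi(\omega)$ be the supremum of the integers $K$ for which some admissible run of $K$ steps has $\|g_k\|\ge\varepsilon$ for all $k<K$. The supremum is over all dimensions and all problems satisfying these assumptions with $LR/\varepsilon\le\omega$.

Fix such a run, with $\omega\ge1$. By scaling, take $L=R=1$ and $\varepsilon=1/\omega$. A minimizer lies within distance one of $x_0$, so $f(x_0)-\min f\le1/2$. The letters $c,C$ denote positive constants depending only on $\varphi,\delta,\sigma,c_0$. Sums run over $k<K$, and $S=\sum s_k$. Since $\|q_k\|\le1$,

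$$P_0\le1,\qquad P_k\le|\varphi(r_k)|P_{k-1}+1,\qquad |r_k|\le\omega s_{k-1}. \tag{9}$$

The first two lemmas are standard [3, 4, 9].

**Lemma 1.** *We have $\sum s_k/P_k\le C\omega$ and $\sum P_k^{-2}\le C\omega^2$.*

*Proof.* By (6), $-g_k^Tu_k\ge c_0\varepsilon/P_k$. The two conditions in (5) give

$$f(x_k)-f(x_{k+1})\ge\delta c_0\varepsilon s_k/P_k,\qquad s_k\ge(1-\sigma)c_0\varepsilon/P_k.$$

Sum the first inequality, and then use the second. □

**Lemma 2.** *If $|\varphi|\le1$, then $P_k^2\le P_{k-1}^2+C$.*

*Proof.* Let $\mu_k=-g_k^Td_k/\|g_k\|^2$. Then $\mu_0=1$, and (5) gives $\mu_k\le1+\sigma\mu_{k-1}$. Hence $\mu_k\le1/(1-\sigma)$. Squaring $p_k+q_k=\varphi(r_k)p_{k-1}$ yields

$$P_k^2=\varphi(r_k)^2P_{k-1}^2+(2\mu_k-1)\|q_k\|^2\le P_{k-1}^2+C.\qquad\square$$

The first estimate below is a quantitative form of the short-step argument in [9]. The second controls the total turning of the search lines.

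**Lemma 3.** *If $\varphi(0)<1$, then*

$$K\le C\omega^2+C\omega S,\qquad \sum P_k^{-1}\le C\omega^2. \tag{10}$$

*Proof.* Choose $\lambda\in(0,1)$, $A\ge1$, and $\eta>0$ such that $|\varphi(r)|+1/A\le\lambda$ for $|r|\le\eta$. Since $\varphi$ grows at most linearly, $|\varphi(r)|+1/A\le\lambda e^{C|r|}$ for all $r$.

Call $k$ *low* if $P_k\le A$, and *high* otherwise. By Lemma 1, both the number of low indices and the sum of $P_k^{-1}$ over them are at most $C\omega^2$.

Put $Z_k=\max\{P_k,A\}$, so that $Z_0=A$. At a low index $k\ge1$ we have $Z_k\le Z_{k-1}$. At a high index, (9) gives

$$Z_k\le\bigl(|\varphi(r_k)|+1/A\bigr)Z_{k-1}. \tag{11}$$

If there are $H$ high indices, multiplication gives $1\le Z_{K-1}/Z_0\le\lambda^He^{C\omega S}$. Thus $H\le C\omega S$, which proves the first estimate.

Call $k$ *terminal* if $k=K-1$, if $k$ is low, or if $\omega s_k>\eta$. By Lemma 1,

$$\sum_{k\ \mathrm{terminal}}Z_k^{-1}\le1+C\omega^2+\frac\omega\eta\sum\frac{s_k}{P_k}\le C\omega^2.$$

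If $k$ is not terminal, then $|r_{k+1}|\le\eta$. Either $k+1$ is low, or (11) gives $Z_{k+1}\le\lambda Z_k$. Therefore $Z_k^{-1}\le\lambda^{j-k-1}Z_j^{-1}$, where $j$ is the first terminal index after $k$. Summing these geometric series gives $\sum Z_k^{-1}\le C\omega^2$. Adding the contribution of the low indices proves the second estimate. □

**Theorem 1.** *For $\omega\ge1$, the number $N_\varphi(\omega)$ is at most $C\omega^3$ for type I, at most $C\omega^4$ for type II, and at most $\exp(C\omega^2)$ for type III.*

*Proof.* For types II and III, Lemma 2 gives $P_k^2\le C(k+1)$. Lemma 1 then yields $\log K\le C\omega^2$ and $S\le C\omega\sqrt K$. The first bound settles type III. For type II, the second bound and (10) give $K\le C\omega^2\sqrt K$, so $K\le C\omega^4$.

For type I, summation by parts and Assumption 2 give

$$S=(x_K-x_0)^Tu_{K-1}-\sum_{k=1}^{K-1}(x_k-x_0)^T(u_k-u_{k-1})\le1+\sum_{k=1}^{K-1}\|u_k-u_{k-1}\|.$$

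If $\varphi(r_k)\ge0$, then $u_k=-q_k/P_k+tu_{k-1}$ with $t\ge0$. Taking norms gives $|t-1|\le1/P_k$, and hence $\|u_k-u_{k-1}\|\le2/P_k$. By (10),

$$S\le C\omega^2+2B,$$

where $B$ is the number of indices with $\varphi(r_k)<0$.

If $\varphi\ge0$, then $B=0$. Otherwise, $-\nu\le\varphi\le1$ for some $\nu\in(0,1)$. By Lemma 2, $P_k-P_{k-1}\le C/P_k$. The total increase of $P_k$, and therefore also its total decrease, is thus at most $C\omega^2$. An index counted by $B$ with $P_{k-1}\ge2/(1-\nu)$ has $P_k\le P_{k-1}-1$ by (9). By Lemma 1, at most $C\omega^2$ indices have $P_{k-1}<2/(1-\nu)$. Thus $B\le C\omega^2$.

In both cases $S\le C\omega^2$, and (10) gives $K\le C\omega^3$. □

## 4. Worst-Case Examples

As in [6, 13], we prescribe the iterates and gradients first and construct the objective afterward.

### 4.1. Construction of Admissible Runs

Fix $\varepsilon>0$. Choose nonzero vectors $q_k$ with $q_k\perp p_{k-1}$, where $p_k$ is given by (8), and choose lengths $s_k>0$. Define

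$$g_k=\frac{\varepsilon q_k}{\|q_k\|^2},\qquad x_{k+1}=x_k+s_ku_k,\qquad f_{k+1}=f_k-\frac{\varepsilon s_k}{2P_k}. \tag{12}$$

Then $g_{k+1}^Td_k=0$, $g_k^Td_k=-\|g_k\|^2$, and $g_k^Tu_k=-\varepsilon/P_k$. These data satisfy (5) and (6) for all parameters allowed in Algorithm 1.

Two triples $(x,f,g)$ and $(x',f',g')$ are *$M$-compatible* if

$$\|g-g'\|\le M\|x-x'\|,\qquad \left|f-f'-\tfrac12(g+g')^T(x-x')\right|\le M\|x-x'\|^2. \tag{13}$$

For gradients of size $O(\varepsilon)$, this holds with $M=O(1)$ whenever

$$\varepsilon^2+|f-f'|=O(\|x-x'\|^2). \tag{14}$$

**Lemma 4.** *Let $M\ge1$. Suppose that a family of pairwise $M$-compatible triples contains $(x_0,f_0,g_0)$ with $\|g_0\|\le M$, and that all its points lie within distance $M$ of $x_0$. Then it is interpolated by a function satisfying Assumptions 1 and 2 with $L=25M$ and $R=4M$.*

*Proof.* The extension theorem of Wells [17] and Le Gruyer [18] states that a family of triples is interpolated by a function with $\ell$-Lipschitz gradient if every ordered pair satisfies

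$$f-f'\le\tfrac12(g+g')^T(x-x')+\frac\ell4\|x-x'\|^2-\frac1{4\ell}\|g-g'\|^2.$$

By (13), this holds with $\ell=5M$. Add $10M(\|x-x_0\|-M)_+^2$ to the extension. The data are unchanged, and the gradient is $25M$-Lipschitz. At distance $t\ge4M$ from $x_0$, the value exceeds $f_0$ by at least $-Mt-\frac52Mt^2+\frac{45}8Mt^2>0$. □

A *step* consists of choosing $q_k$ and then making the move of length $s_k$. The directions do not depend on the lengths. We write $p,q,u,P$ for the most recent values. Both $u_0$ and $P_0$ can be prescribed through $q_0$, and $P_0$ will always be a large constant. In a finite construction, the final move is discarded.

We use two kinds of steps.

- A *neutral step* chooses any nonzero $q'\perp p,q$. Its ratio is $r=1$, so $p'=p-q'$.
- For $r\ne1$, an *$r$-step* chooses $q'=(1-r)\|q\|^2q^\perp/\|q^\perp\|^2$, where $q^\perp\ne0$ is the component of $q$ orthogonal to $p$. Its ratio is $r$, so $p'=\varphi(r)p-q'$.

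An *$r$-pair* is a neutral step with a unit vector $b$, followed by an $r$-step. For fixed $r$ with $\varphi(r)\ne0$, its two $q$-vectors are $b$ and $(1-r)b+O(1/P)$. Its two directions are $u+O(1/P)$ and $\operatorname{sign}(\varphi(r))u+O(1/P)$. It multiplies $P$ by $|\varphi(r)|(1+O(P^{-2}))$.

The next lemma shows that neutral steps can steer the search direction exactly.

**Lemma 5.** *Let $n\ge4$, let $P$ be sufficiently large, and let the unit vector $v$ make an angle $\alpha<\pi$ with $u$. There is a sequence of between $6$ and $3\alpha P+6$ neutral steps that ends with direction $v$. Its $q$-vectors have norms in $[1,2]$, its directions stay within $O(1/P)$ of the shortest arc from $u$ to $v$, and it increases $P$ by at most $12$.*

*Proof.* Let $\hat p,\hat q$ be the current vectors and put $\hat P=\|\hat p\|$. Choose a unit vector $b\perp\hat p$ and a unit vector $e\perp\hat p,\hat q,b$. For $t>0$, the vectors

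$$-e,\qquad -tb,\qquad e-\hat p/\hat P^2$$

define three consecutive neutral steps. They produce

$$\hat p+e,\qquad \hat p+e+tb,\qquad (1+\hat P^{-2})\hat p+tb.$$

With $t=(\hat P+\hat P^{-1})\tan(1/P)$, this block rotates the direction toward $b$ by exactly $1/P$.

Follow the arc with such blocks until the remaining angle is less than $2/P$. Some unit vector then makes the angle $1/P$ with both the current direction and $v$, so two more blocks finish the turn.

There are at most $\alpha P+2$ blocks. As long as $t\le2$, each adds at most $7$ to $\hat P^2$. By induction, $P\le\hat P\le P+12$ and $1\le t\le2$ throughout. □

When $\varphi(0)=1$, Powell's spiral [5] is also available.

**Lemma 6.** *Let $\varphi(0)=1$. From a state with $p=Tv$ and $\|v\|=1$, take a neutral step with a unit vector $a$, followed by $0$-steps. Use the current value of $\varepsilon/P$ as the length of each move between them, and put $\theta=\arctan(1/T)$. At the $i$th point, starting from $i=0$,*

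$$\begin{aligned}g&=\varepsilon\cos^i\theta\,(a\cos i\theta+v\sin i\theta),\\ u&=v\cos(i+1)\theta-a\sin(i+1)\theta,\qquad P=T/\cos^{i+1}\theta.\end{aligned}\tag{15}$$

*The quantities $x-g$ and $f-\|g\|^2/2$ are constant. In particular, the triples are pairwise $1$-compatible.*

*Proof.* The formulas hold for $i=0$, where $\|q\|/P=\sin\theta$. A $0$-step replaces $g$ by its projection $g'=g+\varepsilon u/P$ onto $u^\perp$. Thus $\|q'\|=\|q\|/\cos\theta=P\tan\theta$. Both $g$ and $u$ turn through $\theta$, and $P'=P/\cos\theta$. This proves (15) by induction. Finally, $x'-x=g'-g$ and $f-f'=\varepsilon^2/(2P^2)=(\|g\|^2-\|g'\|^2)/2$. □

### 4.2. Slowly Convergent Runs

In this subsection, we first choose a small constant $\eta$, then a large constant $P_0$, and then let $\varepsilon\to0$. The constant $C$ is independent of these choices, while $c_*,C_*$ may depend on $\eta$ and $P_0$. The dimension may depend on $\varepsilon$.

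In each construction, the gradient norms at the iterates lie in $[c_*\varepsilon,C_*\varepsilon]$, and Lemma 4 applies with $M=C_*$. Hence the number of steps is a lower bound for $N_\varphi(C_*/\varepsilon)$.

**Lemma 7.** *If $\varphi(0)<1$, then $N_\varphi(\omega)\ge c\omega^3$ for large $\omega$.*

*Proof.* By continuity, there is $\bar r\in(0,1)$ with $0<\varphi(\bar r)<1$. Let $e_0,e_1,\ldots$ be orthonormal. The first move goes from $x_0=e_0$ to $y_1=e_1$. For $1\le j\le J=\lfloor\varepsilon^{-2}\rfloor$, stage $j$ starts at $y_j$ and proceeds as follows:

1. If $P>\eta/\varepsilon$, take an $\bar r$-pair.
2. Use Lemma 5 to turn to the direction of $e_{j+1}-y_j$.
3. Give every move the length $\varepsilon$, except the last, which has length $\|e_{j+1}-y_j\|$ and ends at $y_{j+1}$.

By induction, $P_0\le P\le\eta/\varepsilon+C$. The short moves of a stage therefore have total length at most $C\eta$. Their sum is $y_{j+1}-e_{j+1}$, so $\|y_j-e_j\|\le C\eta$ for every $j$.

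*Number of steps.* The turning angle in each stage is close to $2\pi/3$. A step from Lemma 5 turns by at most $2/P$ and adds at least one to $P^2$. Thus the turn takes at least $P/2$ steps and increases $P$ by at least $1/5$. It follows that $P\ge c_*\min\{j,1/\varepsilon\}$ throughout stage $j$. The run has at least $c_*\varepsilon^{-3}$ steps, and its total decrease is at most

$$C_*\sum_{j\le J}\frac{\varepsilon}{\min\{j,1/\varepsilon\}}\le C_*. \tag{16}$$

*Compatibility.* Interpolate $g$ linearly along each move, and define $f$ on the polygonal path by integrating $g^Tdx$. This agrees with (12). Each move has length at least $\varepsilon$, so $g$ is $C_*$-Lipschitz in arc length.

Consider stage $j$ together with the preceding long move. Each of its directions has inner product at least $1/3$ with $(e_{j+1}-e_{j-1})/\sqrt2$. On this part of the path, arc length is therefore at most three times distance, and integration gives (13).

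Two points not contained in one such part are at distance at least $1/2$. They satisfy (14) by (16). The path is bounded, so Lemma 4 applies. □

**Lemma 8.** *If $\varphi(\bar r)=-1$ for some $\bar r$, then $N_\varphi(\omega)\ge c\omega^4$ for large $\omega$.*

*Proof.* Let $e,a_0,a_1,\ldots,b_0,b_1,\ldots$ be orthonormal. Denote by $T_j$ the value of $P$ at the start of stage $j\ge1$, and put $T_{-1}=T_0=P_0$. Define

$$h_j=\varepsilon+\frac1{T_j},\qquad w_j=(-1)^je+h_{j-1}a_j+\sum_{l=0}^{j-1}\left(\frac{\varepsilon}{T_l}\right)^{1/2}b_l. \tag{17}$$

Note that $w_{j+1}$ is known at the start of stage $j$, and that $(\varepsilon/T_j)^{1/2}\le h_j$.

Stage $0$ is the move from $x_0=w_0$ to $y_1=w_1$. As long as $T_j\le\eta\varepsilon^{-2}$, perform stage $j$ from $y_j$:

1. Take an $\bar r$-pair.
2. Use Lemma 5 to turn to $v_j=(w_{j+1}-y_j)/\|w_{j+1}-y_j\|$.
3. Repeat Lemma 5 with angle zero until the stage has at least $\min\{\eta/\varepsilon,T_j^2\}$ steps.

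The first move has length $\varepsilon/2$. The last move ends at the point $y_{j+1}$ of its line that is closest to $w_{j+1}$. All other moves have length $\varepsilon$.

Every step adds between $c$ and $C$ to $P^2$, and a stage has at most $CT_j^2$ steps. Hence

$$T_j\le T_{j+1}\le CT_j,\qquad h_{j+1}\le h_j\le Ch_{j+1}. \tag{18}$$

*Location of the iterates.* Assume inductively that $\|y_i-w_i\|\le h_{i-1}$ for $i\le j$. By (17) and (18), $v_j=(-1)^{j+1}e+O(h_j)$. The first direction of the stage is $-v_j+O(h_j)$, and all later ones are $v_j+O(h_j)$.

The turn takes at most $C(1+\varepsilon T_j)$ steps. Thus the short moves have total length at most $C\eta$, and they stay within $C\eta h_j$ of the line through $y_j$ and $w_{j+1}$. The last move is parallel to that line and has length close to $2$. Consequently,

$$\|y_{j+1}-w_{j+1}\|\le C\eta h_j\le h_j.$$

This closes the induction. It also shows that the starting points of the moves of stage $j$ lie within $C\eta h_j$ of the line $w_j+\mathbb Re$.

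*Total decrease.* Stage $j$ decreases $f$ by at most $2\varepsilon/T_j$. While $T_j^2<\eta/\varepsilon$, the numbers $T_j$ grow geometrically. Afterward, $T_{j+1}^2-T_j^2\ge c\eta/\varepsilon$, and (18) gives $\varepsilon/T_j\le C\eta^{-1}\varepsilon^2(T_{j+1}-T_j)$. Therefore

$$\sum_j\varepsilon/T_j\le C.$$

In particular, the iterates are bounded. At termination $P>\eta\varepsilon^{-2}$, so there have been at least $c_*\varepsilon^{-4}$ steps.

*Compatibility.* Within a stage, the first move goes backward by about $\varepsilon/2$ along $v_j$, and each later short move goes forward by about $\varepsilon$. Iterates that are $m$ steps apart are therefore at distance at least $m\varepsilon/10$. Their values differ by at most $m\varepsilon^2$, so (14) holds.

For iterates in stages $i<j$, project onto $e^\perp$ and use (17). For small $\eta$, their squared distance is at least

$$\frac14\left(h_{i-1}^2+\sum_{l=i}^{j-1}\frac\varepsilon{T_l}\right).$$

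Their values differ by at most $4\sum_{l=i}^{j-1}\varepsilon/T_l$. Since $h_{i-1}\ge\varepsilon$, (14) holds again. □

**Lemma 9.** *If $\varphi(0)=1$, then $N_\varphi(\omega)\ge\exp(c\omega^2)$ for large $\omega$.*

*Proof.* Let $J=\lfloor\varepsilon^{-2}\rfloor$, and let $a_0,\ldots,a_J$ be orthonormal. Stage $0$ is a move of length $10\varepsilon$ in direction $a_0$.

Stage $j\ge1$ is a spiral from Lemma 6 with $a=a_j$. This is permitted because all earlier vectors lie in the span of $a_0,\ldots,a_{j-1}$. Let $\theta_j$ be its angle. Continue until $\|g\|\le\varepsilon/2$, and then for at most $2\pi/\theta_j+1$ further steps, until $u$ is within $\theta_j$ of $a_j$. For large $P_0$, we still have $\|g\|\ge\varepsilon/4$. Leave the spiral by a move of length $10\varepsilon$.

Each spiral at least doubles $P$. Thus $\theta_j\le2^{1-j}/P_0$, and stage $J$ has at least $c\theta_J^{-2}\ge c4^J$ steps. Each stage decreases $f$ by at most $\varepsilon^2$.

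Let $z_j=x-g$ be the center of spiral $j$, and put $z_0=x_0$. The iterates of stage $j$ lie within $\varepsilon$ of $z_j$. By (15),

$$z_{j+1}-z_j=10\varepsilon a_j-\varepsilon a_{j+1}+\varepsilon(\lambda_ja_{j-1}+\lambda_j'a_j)+O\bigl(\varepsilon(\theta_{j-1}+\theta_j)\bigr),$$

where $|\lambda_j|,|\lambda_j'|\le1/2$ and $\theta_0=0$. For $j=0$, only the first two terms occur. The error terms have total size $O(\varepsilon/P_0)$. Orthonormality therefore gives

$$7\varepsilon\sqrt m\le\|z_{j+m}-z_j\|\le13\varepsilon\sqrt m\qquad(m\ge1).$$

Iterates that are $m\ge1$ stages apart have distance between $5\varepsilon\sqrt m$ and $15\varepsilon\sqrt m$. Their values differ by at most $(m+1)\varepsilon^2$. Hence the iterates are bounded, and such pairs satisfy (14). Pairs in one stage are compatible by Lemma 6. □

### 4.3. Nonconvergent Runs

Case A below uses oscillation along a limiting line, as in Powell's example [6]. Case B replaces the changes of sign by half-turns of a spiral.

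**Lemma 10.** *For every rule of type IV, some function on $\mathbb R^4$ satisfying Assumptions 1 and 2 has an infinite admissible run with $\inf_k\|g_k\|>0$.*

*Proof.* Take $\varepsilon=1$ in (12), and choose $r_+$ with $|\varphi(r_+)|>1$. After the initial move, the run consists of loops. At the start of loop $m$, let $T_m$ be the value of $P$, and put $t_m=T_m^{-1/2}$. We maintain an orthonormal frame $(u,a,b,e)$ in which $u$ is the current direction and $b\perp q$.

A neutral step or pair *along* a vector uses the normalized projection of that vector onto $\{p,q\}^\perp$. Each such projection below changes the vector by $O(1/T_m)$. Until the last paragraph, all constants are independent of the large number $P_0$.

*Case A: $\varphi(r_-)<0$ for some $r_-$.* Choose $\ell$ with $\Lambda=\varphi(r_-)^2\varphi(r_+)^{2\ell}>1$. A loop consists of two $r_-$-pairs and then $2\ell$ $r_+$-pairs, taken alternately along $b$ and $a$.

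*Case B: $\varphi\ge0$ and $\varphi(0)=1$.* Put $\Lambda=\varphi(r_+)^2$. A loop consists of:

1. an $r_+$-pair along $b$;
2. a spiral started along $a$;
3. an $r_+$-pair along $b$;
4. a spiral started along $-(a\cos t_m+e\sin t_m)$.

Each spiral stops at $i=\lfloor\pi/\theta\rfloor$. By (15), it reverses the direction up to $O(1/T_m)$ and multiplies $P$ by $1+O(1/T_m)$.

In both cases, the loop ends with direction $u+O(1/T_m)$, with $q^Tb=O(1/T_m)$, and with

$$T_{m+1}=\Lambda T_m\bigl(1+O(1/T_m)\bigr).$$

The next frame can therefore be chosen within $O(1/T_m)$ of the present one. For large $P_0$, the ratios $t_{m+1}/t_m$ stay in a compact subinterval of $(0,1)$, and the frames converge with error $O(t_m^2)$. From now on, $(u,a,b,e)$ denotes the limiting frame.

We next choose the lengths so that every iterate of loop $m$ has the form

$$x_k=\xi_k+z_kv+O(t_m^2),\qquad g_k=G(\xi_k)+O(t_m),\qquad z_k=O(t_m). \tag{19}$$

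Here $\xi_k$ belongs to a fixed finite disjoint union $X$ of points and closed unit semicircles. The field $G$ is nonzero on $X$, equals the outward normal on each semicircle, and is orthogonal to a fixed unit vector $v$. We also show that iterates in loops $m<m'$ are at distance at least $ct_m$.

*Lengths in Case A.* The directions are $\pm u+O(t_m^2)$, with a periodic pattern containing both signs. Assign distinct real numbers $\zeta_i$ to the positions in a loop so that, cyclically, $\zeta_{i+1}-\zeta_i$ has the sign of the $i$th direction. This is possible because both signs occur.

Choose the lengths so that the $i$th point of loop $m$ has $u$-coordinate $\zeta_i+t_m$. These lengths are positive and bounded. The displacement orthogonal to $u$ during loop $m$ is $O(t_m^2)$. Thus (19) holds with $X$ finite, $v=u$, and $z_k=t_m$. The required separation follows from $t_m-t_{m'}\ge ct_m$.

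*Lengths in Case B.* Use the lengths of Lemma 6 inside the spirals, and length one for all other moves. Relative to its starting point, a loop approaches the four points

$$0,\qquad u,\qquad u-2a,\qquad -2a,$$

where $G$ is a multiple of $b$, together with the semicircles

$$2u-a+(a\cos\tau+u\sin\tau),\qquad -u-a-(a\cos\tau+u\sin\tau),\qquad 0\le\tau\le\pi.$$

The second spiral has the additional displacement $(1-\cos\tau)t_me+O(t_m^2)$. Each loop therefore shifts the starting point by $2t_me+O(t_m^2)$. Thus (19) holds with $v=e$ and $z_k=-2\sum_{i\ge m}t_i$, with $(1-\cos\tau)t_m$ added on the second semicircle.

On each of the other components, the $z$-coordinates in loops $m<m'$ differ by at least $2t_m$. On the second semicircle, they differ by at least

$$(1+\cos\tau)t_m+(1-\cos\tau')t_{m+1}\ge(2+\cos\tau-\cos\tau')t_{m+1}.$$

This is at least $t_{m+1}$ unless the two points of $X$ are more than one apart. The required separation follows.

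*Compatibility.* Each loop has bounded length, so $f_k$ converges to some $f_\infty$, with $f_k-f_\infty=O(t_m^2)$ in loop $m$. Pairs in one spiral are compatible by Lemma 6.

Every other pair $x_j,x_k$ of loop iterates has distance $d\ge ct_m$, where $m$ is the smaller loop index. By (19), $\|\xi_j-\xi_k\|\le Cd$, and hence $\|g_j-g_k\|\le Cd$. Since $G\perp v$,

$$(g_j+g_k)^T(x_j-x_k)=\bigl(G(\xi_j)+G(\xi_k)\bigr)^T(\xi_j-\xi_k)+O(t_md+t_m^2).$$

The first term on the right vanishes when both points belong to one component of $X$. Otherwise, it is bounded and $d\ge c$. The whole expression is therefore $O(d^2)$, as is $|f_j-f_k|$. This proves (13).

Finally, make the initial move long enough that $x_0$ is at distance at least one from all other iterates. Lemma 4 then applies. By (19), the gradient norms are bounded away from zero. □

Theorem 1 and Lemmas 7–10 give the main result.

**Theorem 2.** *Fix a hybrid rule $\varphi$ and the parameters of Algorithm 1. For admissible runs under Assumptions 1 and 2, as $\omega\to\infty$,*

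$$N_\varphi(\omega)=\begin{cases}\Theta(\omega^3),&\text{for type I},\\ \Theta(\omega^4),&\text{for type II},\\ \exp(\Theta(\omega^2)),&\text{for type III},\\ \infty,&\text{for type IV}.\end{cases}$$

*Every infinite admissible run on every such problem satisfies $\liminf_k\|g_k\|=0$ if and only if either $|\varphi|\le1$, or both $\varphi\ge0$ and $\varphi(0)<1$.*

*Remark 2.* All examples satisfy $g_{k+1}^Td_k=0$. Under this condition, the Hestenes–Stiefel and Liu–Storey parameters equal PRP, while the Dai–Yuan and conjugate descent parameters equal FR. The lower bounds and counterexamples therefore also apply to the corresponding hybrids of those parameters.

*Remark 3.* In Lemma 7, $f$ is a strictly convex quadratic along each move, so every step ends at the first stationary point on its ray. In the other examples, the steps are stationary Wolfe steps. We do not claim that they are first or global line minimizers.

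## 5. Conclusion

For the rules of Definition 1, under Assumptions 1 and 2 and conditions (5) and (6), the two convergence mechanisms of Gilbert and Nocedal are the only ones. The convergent rules have three possible worst-case orders, all worse than that of steepest descent. A fixed convex combination with positive PRP weight loses the convergence of FR. Truncating it at zero restores convergence and gives the best order in the class. Safeguards enforcing $\|d_k\|\le C\|g_k\|$, as in [11], lie outside this class. Under (5) and (6), they give $O(\omega^2)$ steps by Lemma 1.

Two questions remain: (i) What are the sharp orders in a fixed dimension, given that our complexity lower bounds use dimensions that grow with $\omega$? (ii) How does the classification change if every step must be a global line minimizer?

## References

[1] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

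[2] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées," *Revue française d'informatique et de recherche opérationnelle*, vol. 3, no. 16, pp. 35–43, 1969.

[3] G. Zoutendijk, "Nonlinear programming, computational methods," in *Integer and Nonlinear Programming*, pp. 37–86, North-Holland, 1970.

[4] M. Al-Baali, "Descent property and global convergence of the Fletcher–Reeves method with inexact line search," *IMA Journal of Numerical Analysis*, vol. 5, pp. 121–124, 1985.

[5] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.

[6] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066, pp. 122–141, Springer, 1984.

[7] D. Touati-Ahmed and C. Storey, "Efficient hybrid conjugate gradient techniques," *Journal of Optimization Theory and Applications*, vol. 64, pp. 379–397, 1990.

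[8] Y. F. Hu and C. Storey, "Global convergence result for conjugate gradient methods," *Journal of Optimization Theory and Applications*, vol. 71, pp. 399–405, 1991.

[9] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

[10] Y. Dai and Y. Yuan, "An efficient hybrid conjugate gradient method for unconstrained optimization," *Annals of Operations Research*, vol. 103, pp. 33–47, 2001.

[11] Y. Zhou, Y. Wu, and X. Li, "A new hybrid PRPFR conjugate gradient method for solving nonlinear monotone equations and image restoration problems," *Mathematical Problems in Engineering*, vol. 2020, Article ID 6391321, 2020.

[12] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan, "Convergence properties of nonlinear conjugate gradient methods," *SIAM Journal on Optimization*, vol. 10, pp. 345–358, 2000.

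[13] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, pp. 2833–2852, 2010.

[14] R. Chan–Renous-Legoubin and C. W. Royer, "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression," *EURO Journal on Computational Optimization*, vol. 10, Article ID 100044, 2022.

[15] S. Karimi and S. Vavasis, "Nonlinear conjugate gradient for smooth convex functions," arXiv:2111.11613, 2021.

[16] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[17] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," *Journal of Differential Geometry*, vol. 8, pp. 135–152, 1973.

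[18] E. Le Gruyer, "Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space," *Geometric and Functional Analysis*, vol. 19, pp. 1101–1118, 2009.
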